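# How Many Truth Values Are Needed to Merge Tables with Nulls and Functional Dependencies?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent and Spyratos assign one of four truth values to every tuple, given a table with nulls and functional dependencies. When tables are merged, they show that Belnap's connective ⊕, applied to the values in the sources, gives a lower estimate of the merged value. We determine what it costs to obtain the exact value.

Fix the dependencies and the tuple, and let each source have at most $n$ rows over $N\ge n^2$ constants per attribute. We prove the following. (a) The number of truth values that an exact merging connective needs is $O(1)$, $N^{\Theta(1)}$ or $N^{\Theta(n)}$. (b) If the sources may interact, the deterministic communication per source is $O(1)$, $\Theta(\log N)$ or $\Theta(n\log N)$ bits. (c) Exactly four combinations occur. A decidable criterion tells them apart, although applying it is NP-hard. (d) A simple syntactic condition characterizes when ⊕ itself is exact. The bounds in (a) and (b) are unconditional. For tuples known to be stored in a source, the lower bounds already hold for two consistent sources that both report the tuple as true.

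**Keywords:** Data merging · Four-valued logic · Functional dependency · Null value · Communication complexity

## 1 Introduction

A table obtained by merging several sources may violate its functional dependencies even though no source does. Laurent and Spyratos [1] keep such a table as it is and classify each tuple as true, false, inconsistent or unknown. Their Proposition 6 states that, in the knowledge order of Belnap's logic [4], the value of a tuple in the merged table is at least the ⊕-combination of its values in the sources. They also show that the inequality can be strict.

It is natural to try to make it an equality, by adding truth values or by letting the sources exchange a few messages. The following example shows that this can be expensive. Let $A$, $B$ and $C$ stand for customer, town and country, with $A\to B$ and $B\to C$. Given two sets of indices $J$ and $J'$, consider

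$$D_1=\{abc\}\cup\{a_jb\mid j\in J\},\qquad D_2=\{abc\}\cup\{a_jc'\mid j\in J'\}.$$

The first source lists customers living in town $b$, and the second lists customers living in another country $c'$. Both are consistent, and $a$ is true in both. In $D_1\cup D_2$, a customer occurring in both lists places $b$ in two countries, which makes $a$ inconsistent. To evaluate the single tuple $a$, the sources must therefore find out whether their lists intersect.

Other dependencies behave differently. For the same tuple $a$, and sources with at most $n$ rows over $N\geq n^2$ constants per attribute, we obtain the following.

| Dependencies | Truth values needed | Bits per source with deterministic interaction |
|---|---|---|
| $B\to A$ | $O(1)$ | $O(1)$ |
| $A\to B$ | $N^{\Theta(1)}$ | $\Theta(\log N)$ |
| $A\to B,\ B\to A$ | $N^{\Theta(n)}$ | $\Theta(\log N)$ |
| $A\to B,\ B\to C$ | $N^{\Theta(n)}$ | $\Theta(n\log N)$ |

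In the last line, sending the whole tables is optimal up to a constant factor. Our contributions are the following.

1. We prove that every fixed set of dependencies and every fixed tuple behave like one of these four lines, and we give a decidable criterion telling which.
2. We show that whether conflicts can be found without a chase is decided by patterns of at most three rows. Each such pattern yields a lower bound for two consistent sources.
3. We characterize when the inequality of [1] is always an equality, for sources with the same dependencies.
4. We separate star schemas from snowflake schemas, and we show that detecting the patterns is NP-complete.

Section 2 presents the model and Section 3 states the classification. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats particular schemas and the cost of the criterion, and Section 7 concludes. The longer proofs are in the appendices.

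## 2 The Model

In this section we recall the semantics of [1] and define the cost of merging.

### 2.1 Tables and Truth Values

Let $U$ be a finite set of attributes with infinite, pairwise disjoint domains. A *tuple* $u$ is a nonempty set of constants with at most one constant per attribute. Its schema is $sch(u)$, and $u$ is null on the other attributes. We write $u.X$ for the restriction of $u$ to $X$. For $a\in dom(A)$, the tuple $u[a]$ is $u$ with its $A$-value, null or not, set to $a$. A *table* is a finite set of tuples, called rows. A set of constants has a *conflict* if it contains two constants of the same attribute.

Let $\mathcal F$ be a set of dependencies $X\to A$ with $X\neq\emptyset$ and $A\notin X$. We call $X$ a *determinant* of $A$. A *model* of a table $D$ is a mapping $\mu$ from constants to sets of integers, extended to tuples by intersection, such that:

- $\mu(r)\ne\emptyset$ for every $r\in D$;
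- for all $X\to A$ in $\mathcal F$, $x$ over $X$ and $a\in dom(A)$, if $\mu(x)\cap\mu(a)\ne\emptyset$ then $\mu(x)\subseteq\mu(a)$.

The table is *consistent* if some model maps distinct constants of each attribute to disjoint sets.

**Definition 1** ([1]). A tuple $t$ is *potentially true* in $D$, written $D\vdash t$, if $\mu(t)\neq\emptyset$ in every model. Its *closure* $t^+_D$ is the set of constants $a$ such that $\mu(t)\subseteq\mu(a)$ in every model. It is *potentially false* if $t^+_D$ has a conflict. The value $v_D(t)$ is `true` if only the first property holds, `false` if only the second holds, `inc` if both hold, and `unkn` otherwise.

A truth value is thus a pair of bits, and ⊕ is the bitwise disjunction. The definition also gives

$$s\subseteq t_D^+\ \Longrightarrow\ s_D^+\subseteq t_D^+ \qquad\text{for all tuples } s,t. \tag{1}$$

We compute the semantics by a chase on sets, which is essentially the m-Chase of [2]. Each row $r$ starts with the set $r$. A *step* takes a dependency $X\to A$ and two sets containing a common tuple over $X$, and copies an $A$-constant from one set to the other. The limit is the least family closed under steps, and $[r]_D$ denotes the final set of $r$.

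**Lemma 1.** *For every table $D$ and tuple $u$:*

1. *$D\vdash u$ if and only if $u\subseteq[r]_D$ for some $r\in D$. Moreover, $D$ is consistent if and only if no $[r]_D$ has a conflict.*
2. *$u_D^+=[u]_{D\cup\{u\}}$.*
3. *If $h$ maps each domain into itself, $h(D)\subseteq D'$ and $D\vdash u$, then $D'\vdash h(u)$.*

*Proof.* See Appendix A. □

We do not rely on Algorithm 2 of [1], which can miss tuples when the dependencies are cyclic. For $A\to B$, $B\to A$ and $D=\{ab',a'b',a'b\}$, it adds no row although $D\vdash ab$.

### 2.2 The Cost of Merging

From now on, $\mathcal F$ and a tuple $t$ with schema $T$ are fixed, and $T^+$ is the usual attribute closure of $T$. The merged table is the union of the sources, all of which know $\mathcal F$. Each source has at most $n$ rows, built from $N$ given constants per attribute, including those of $t$.

**Definition 2.** A *merging logic* is a mapping $\sigma$ from tables to a set of values, together with a connective $\sqcup$, such that $\sigma(D\cup D')=\sigma(D)\sqcup\sigma(D')$ and $\sigma(D)$ determines $v_D(t)$. We denote by $\mathrm{Val}(n,N)$ the least number of values that a merging logic takes on sources.

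In a *protocol*, $m\ge2$ sources exchange messages with a coordinator, who outputs the value of $t$ in their union. Its cost is the worst-case number of bits exchanged with any one source. We denote by $\mathrm{Com}(n,N)$ the least cost of a deterministic protocol.

Taking $\sigma(D)=D$ shows that $\mathrm{Val}\le N^{O(n)}$. Letting each source send its value shows that $\mathrm{Com}\le\lceil\log_2\mathrm{Val}\rceil$. All asymptotic bounds are for $n$ large and $N\ge n^2$. Their constants depend on $U$ and $\mathcal F$, but not on $m$.

## 3 The Classification

We first describe when a row tells us nothing new about $t$, and then the ways in which such rows can still matter.

### 3.1 Safe Tuples

For $Z\subseteq W\subseteq U$, let $cl_W(Z)$ be the closure of $Z$ under the dependencies $X\to A$ with $XA\subseteq W$. Let $det_W(Z)$ be the set of attributes of $U$ having a determinant included in $cl_W(Z)$. The restriction to $W$ is needed because a null interrupts a chain of dependencies.

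**Definition 3.** An *extension* is a tuple $s\supseteq t$ whose schema $W$ satisfies $cl_W(T)=W$. For a tuple $u$, let $ag_s(u)$ be the set of attributes on which $u$ and $s$ have the same constant. We say that $u$ *offers* its constant $u.A$ to $s$ if $A\in det_W(ag_s(u))$ and $u.A\notin s$. A tuple that offers nothing is *safe* for $s$.

Below, $W$ always denotes the schema of $s$. The tuple $s$ is safe, and so is every sub-tuple of a safe tuple.

**Lemma 2.** *Let $s$ be an extension.*

1. *If $D\vdash u$ and $u$ offers $a$ to $s$, then $a\in s_D^+$.*
2. *If $s\in D$, then $t_D^+=s_D^+=[s]_D$.*

*Proof.* (1) Chase $D\cup\{s\}$ and take $r$ with $u\subseteq[r]$. By induction on the computation of $Z=cl_W(ag_s(u))$, steps with the row $s$ give $s.Z\subseteq[r]$. One more step copies $a$ to $[s]$.

(2) The same induction in $D\cup\{t\}$ gives $s\subseteq t_D^+$. Since also $t\subseteq s_D^+$, we conclude by implication (1) and Lemma 1. □

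Call a table $H$ *clean* for $s$ if $H\cup\{s\}$ is consistent and $[s]_{H\cup\{s\}}=s$. In that case $t$ is true in $H\cup\{s\}$. A *copy* of $H$ is obtained by renaming injectively the constants outside $s$ to fresh ones. Copies of clean tables are clean.

**Lemma 3.** *If $u$ is safe for $s$, then $\{u\}$ is clean. A union of clean tables, any two of which share only constants of $s$, is clean.*

*Proof.* Let $Z=cl_W(ag_s(u))$. By safety, $u$ is null on $Z\setminus ag_s(u)$, so $\hat u=u\cup s.Z$ is a tuple. Suppose that $\hat u$ and $s$ agree on a determinant of $A$. This determinant is included in $Z$. If $A\in W$, both tuples contain $s.A$, and otherwise both are null on $A$, by safety. Hence the sets $s$ and $\hat u$ are closed under steps.

For a union, chase each table separately together with $s$. Suppose that two sets coming from different tables share a tuple $x$ over a determinant of $A$. Then $x\subseteq s$, so both sets already have the same $A$-constants as $s$. No further step changes anything. □

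### 3.2 Links and Pointers

**Definition 4.** A *conflict link* is a failure of one of the following rules for some extension $s$.

- **(R)** If $X\to A$ is in $\mathcal F$, $X\subseteq sch(u)$, $a\in dom(A)$, and both $u$ and $(u.X)a$ are safe, then $u[a]$ is safe.
- **(S)** If distinct attributes $B$ and $C$ each have a determinant in $sch(u)$, $b\in dom(B)$, $c\in dom(C)$, and $u$, $u[b]$ and $u[c]$ are safe, then $u[b][c]$ is safe.

A *pointer* consists of an extension $s$, a safe tuple $u$ and an attribute $E\in(W\setminus T)\cap sch(u)$ such that $u[s.E]$ is not safe.

A *truth link* is a table $D$ such that $D\vdash t$ and $D^\circ\not\vdash t$. Here $D^\circ$ is obtained by replacing each occurrence of a constant outside $t$ by its own fresh constant.

We say *link* for either kind of link. Intuitively, a link makes rows interact through constants that cannot be predicted from $t$. A pointer is a row that becomes relevant once a further constant of the closure of $t$ is known.

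**Theorem 1.** *Every pair $(\mathcal F,t)$ belongs to exactly one of the following classes, and its class is decidable.*

| Class | Condition | $\mathrm{Val}(n,N)$ | $\mathrm{Com}(n,N)$ |
|---|---|---|---|
| 1 | no link, $T^+=T$ | $O(1)$ | $O(1)$ |
| 2 | no link, no pointer, $T^+\ne T$ | $N^{\Theta(1)}$ | $\Theta(\log N)$ |
| 3 | no link, a pointer | $N^{\Theta(n)}$ | $\Theta(\log N)$ |
| 4 | a link | $N^{\Theta(n)}$ | $\Theta(n\log N)$ |

*Moreover:*

1. *The lower bounds hold for two consistent sources in both of which $t$ is true, except possibly for pairs having a truth link and no conflict link.*
2. *If an answer is required only when $t$ is a sub-tuple of a stored row, the same table holds with truth links disregarded. Item 1 then has no exception.*
3. *Bounded-error randomized protocols need $\Omega(n)$ bits in Class 4. They also need $\Omega(n)$ bits in Class 3 if the sources receive no messages.*

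The proof occupies Sections 4 and 5.

**Example 1.** Let $t=a$. There is no truth link, because $D\vdash a$ just means that $a$ occurs in $D$.

For $\{A\to B,B\to C\}$ and $s=abc$, the tuples $a'c'$ and $a'b$ are safe, but $a'bc'$ offers $c'$. Rule (R) fails, so the pair is in Class 4.

For $\{A\to B,B\to A\}$ over $U=AB$, rule (R) is trivial, and rule (S) concerns only tuples without nulls. Such a tuple is safe for $s=a$ exactly when it avoids $a$. It is safe for $s=ab$ exactly when it equals $ab$ or avoids both constants. Rule (S) follows in both cases. Since $a'b'$ is safe for $ab$ and $a'b$ is not, there is a pointer, and the pair is in Class 3.

The first two lines of the table in Section 1 follow from Proposition 9 below. □

## 4 Computing the Merged Truth Value

We treat the two bits of a truth value in turn, and then return to Belnap's connective.

### 4.1 The Case of Potentially False Tuples

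A chase may involve arbitrarily many rows, whereas (R) and (S) involve at most three. The next lemma shows that these two rules nevertheless control the whole chase.

**Lemma 4.** *If (R) and (S) hold for $s$ and all rows of $D$ are safe for $s$, then $s_D^+=s$.*

*Proof.* See Appendix B. □

**Proposition 1.** *Assume that there is no conflict link. Then $t$ is not potentially false in $D$ if and only if there is an extension for which all rows of $D$ are safe.*

*Proof.* If $s$ is such an extension, then $t_D^+\subseteq s_D^+=s$ by implication (1) and Lemma 4.

Conversely, suppose that $s=t_D^+$ has no conflict. Each constant added to the set of $t$ comes through a determinant already represented in that set, so $s$ is an extension. Implication (1) gives $s_D^+=s$. By Lemma 2, no row offers anything to $s$. □

This leads to a procedure that never chases any table.

> **Algorithm 1.** Potential falsity of $t$ in a union of sources
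>
> 1. Set $s:=t$.
> 2. Send $s$ to the sources. Each returns a constant that one of its rows offers to $s$, if there is one.
> 3. If nothing is returned, answer *no*.
> 4. Choose a returned constant $a$. If its attribute is in $sch(s)$, answer *yes*. Otherwise set $s:=s[a]$ and go to line 2.

**Proposition 2.** *If there is no conflict link, Algorithm 1 is correct. It uses at most $|U|$ rounds and $O(\log N)$ bits per source.*

*Proof.* Let $D$ be the union. By Lemma 2 and implication (1), the tuple $s$ remains an extension included in $t_D^+$, and every returned constant belongs to $t_D^+$. Hence *yes* is correct, and *no* is correct by Proposition 1. Every round but the last enlarges $sch(s)$. □

Without pointers, the interaction can be removed. Choose a constant $*_A\notin t$ for each attribute $A$. The *pattern* $h(r)$ of a row is obtained by replacing each $A$-constant outside $t$ by $*_A$. There are fewer than $3^{|U|}$ patterns. Let $\sigma(D)$ consist of:

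- the set $h(D)$;
- for each pattern and each $A\in T^+\setminus T$, the set of $A$-values of the rows having that pattern, replaced by the symbol $\top$ if it has two or more elements.

Clearly $\sigma(D)$ and $\sigma(D')$ determine $\sigma(D\cup D')$. The mapping $\sigma$ takes $N^{O(1)}$ values, and only $O(1)$ values if $T^+=T$.

**Proposition 3.** *If there is no conflict link and no pointer, then $\sigma(D)$ determines whether $t$ is potentially false in $D$.*

*Proof.* Let $\sigma(D)=\sigma(D')$, and let all rows of $D'$ be safe for $s$. By Proposition 1 and symmetry, it suffices to show that all rows of $D$ are safe for $s$.

Suppose that $r\in D$ offers $r.A$. There is a row $r'\in D'$ with $h(r')=h(r)$ and $r'.A\notin s$. Indeed, any row with this pattern will do if $A\in T$ or $A\notin W$. If $A\in W\setminus T$, such a row exists because the recorded entry is not $\{s.A\}$.

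Now set the $E$-value of $r'$ to $s.E$, successively for each $E\in ag_s(r)\setminus T$. As there is no pointer, the resulting tuple $r''$ is safe. But $ag_s(r'')\supseteq ag_s(r)$ and $r''.A=r'.A\notin s$, so $r''$ offers its $A$-value. This is a contradiction. □

### 4.2 The Case of Potentially True Tuples

**Proposition 4.** *If $D$ is a truth link, so is $h(D)$. If there is no truth link, then $D\vdash t$ is equivalent to $h(D)\vdash t$ for every $D$.*

*Proof.* There are mappings of constants, fixing $t$, that send $h(D)^\circ$ into $D^\circ$, $D^\circ$ into $D$, and $D$ into $h(D)$. By Lemma 1,

$$h(D)^\circ\vdash t\ \Rightarrow\ D^\circ\vdash t\ \Rightarrow\ D\vdash t\ \Rightarrow\ h(D)\vdash t.$$

The first claim follows. If $h(D)$ is not a truth link, the four statements are equivalent. □

The upper bounds of Theorem 1 are now proved. In Classes 1 and 2, $\sigma$ is a merging logic (a pointer requires $T^+\neq T$). In Class 3, the sources run Algorithm 1 and also send their sets of patterns. When $t$ is a sub-tuple of a stored row, it is potentially true, so Proposition 4 is not needed.

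The class is decidable as well. Truth links need only be sought among the finitely many sets of patterns. Conflict links and pointers have finitely many candidates up to renaming.

### 4.3 When Four Values Suffice

**Proposition 5.** *The equality $v_{D\cup D'}(t)=v_D(t)\oplus v_{D'}(t)$ holds for all tables if and only if both of the following hold:*

1. *$T^+=T$;*
2. *there is $A_0\in T$ such that every $X\to A$ in $\mathcal F$ with $A\in T$ satisfies $A=A_0$ and $T\subseteq XA_0$.*

*Proof.* Assume the equality. If $T^+\ne T$, there is $X\to A$ with $X\subseteq T$ and $A\notin T$. For distinct $A$-constants $a$ and $a'$, the tuple $t$ is then true in $\{t[a]\}$ and in $\{t[a']\}$, but inconsistent in their union. This proves item 1.

By induction on the number of rows, the equality also implies that $D\vdash t$ only if some row contains $t$. Let $w\supseteq t$ have schema $U$.

- If $X\to A$ satisfies $A\in T$ and $T\not\subseteq XA$, the rows $w.(U\setminus A)$ and $w.XA$ contradict this.
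- If distinct $A,B\in T$ both have determinants, so do the rows $w[a'][b']$, $w[a']$ and $w[b']$, where $a'$ and $b'$ are fresh.

This proves item 2.

Conversely, assume items 1 and 2, and let $T_0=T\setminus A_0$. Constants over $T_0$ are never copied, and $A_0$-constants are copied only between rows that are defined and equal on $T_0$. Hence $D\vdash t$ if and only if some row contains $t$.

Since $T^+=T$, the set of $t$ can grow only through $T_0\to A_0$. If this dependency is absent, $t$ is never potentially false. If it is present, $t$ is potentially false exactly when some row contains $t.T_0$ and another $A_0$-constant. Both bits are therefore disjunctions over the rows. □

## 5 Lower Bounds

After reviewing earlier work, we show that each obstruction of Section 3 forces the cost stated in Theorem 1.

### 5.1 Related Work

The closest result is Proposition 6 of [1]. The later papers [2, 3] develop consistent query answering on a table that has already been assembled, with a different notion of false tuple. Merging operations on other finite lattices of truth values appear in [5]. Our merging logics are an exact form of the mergeable summaries of [6].

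Independent schemas [7] address the related question of when local consistency implies global consistency, for a database split into relation schemes. Fan et al. [8] show that minimizing data shipment for detecting violations of conditional dependencies is NP-complete. Set disjointness yields lower bounds for distributed conjunctive queries in [9]. The splitting of a constant used below for truth links resembles the dissociation used for homomorphism-closed queries in [10]. We know of no earlier classification of the cost of merging under the semantics of [1].

We use the following standard facts on two-party communication. Randomized protocols have public coins and error at most $1/3$.

- A deterministic protocol for a Boolean matrix of rank $\rho$ needs $\log_2\rho-O(1)$ bits [11].
- Randomized protocols need $\Omega(k)$ bits for disjointness of subsets of $\{1,\dots,k\}$ [12], and for the inner product modulo 2 of two $k$-bit vectors [13].
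- If one party holds $J\subseteq\{1,\dots,k\}$ and sends a single message, from which the other must decide whether its index $i$ is in $J$, the message needs $\Omega(k)$ bits, even with randomization [14].
- Disjointness of sets of size at most $k$ has a randomized protocol with $O(k)$ bits [15].

It is also known that the disjointness matrix of the subsets of $\{1,\dots,M\}$ of size at most $k$ has full rank [11]. Indeed, its entry at $(J,J')$ is $\sum_{L\subseteq J\cap J'}(-1)^{|L|}$. It therefore factors as $P\Lambda P^{\mathsf T}$, where $P$ is the unitriangular inclusion matrix and $\Lambda$ is diagonal with entries $\pm1$.

In our reductions, $k=\Theta(n)$ and $M=\Theta(N)$, with constants small enough for the sources to fit. Since $N\ge n^2$,

$$\log_2\binom Mk\ \ge\ k\log_2(M/k)=\Omega(n\log N). \tag{2}$$

### 5.2 Links

**Lemma 5.** *If (R) or (S) fails for $s$, there are clean tables $H_1$ and $H_2$, each with at most four rows, such that $t$ is inconsistent in $H_1\cup H_2\cup\{s\}$.*

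*Proof.* See Appendix C. □

**Proposition 6.** *If there is a link, deterministic protocols need $\Omega(n\log N)$ bits and randomized protocols need $\Omega(n)$ bits. For a conflict link, this holds for two consistent sources that both contain a super-tuple of $t$ and in which $t$ is true.*

*Proof.* We reduce from disjointness of sets $J,J'\subseteq\{1,\dots,M\}$ of size at most $k$. One party plays the first source. The other plays the coordinator and the second source. Any further sources are empty.

Suppose first that there is a conflict link. Take $M$ copies $(H_1^j,H_2^j)$ of the pair in Lemma 5, using one renaming for each $j$ and different fresh constants for different $j$. Let

$$D_1=\{s\}\cup\bigcup_{j\in J}H_1^j,\qquad D_2=\{s\}\cup\bigcup_{j\in J'}H_2^j.$$

By Lemma 3, both sources are consistent and $t$ is true in both. If $J\cap J'=\emptyset$, the same lemma shows that $t$ is true in $D_1\cup D_2$. Otherwise the union contains a copy of $H_1\cup H_2\cup\{s\}$, and $t$ is inconsistent.

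Suppose now that $D$ is a truth link. Pass from $D$ to $D^\circ$ one occurrence at a time. At some point we have

$$G\cup\{r\}\vdash t\qquad\text{and}\qquad G\cup\{r[e']\}\not\vdash t,$$

where the fresh constant $e'$ replaces a constant $e\notin t$ of $r$. Take fresh constants $e_1,\dots,e_M$ of the same attribute, and let $G^j$ be $G$ with $e$ renamed to $e_j$. Let

$$D_1=\bigcup_{j\in J}G^j,\qquad D_2=\{r[e_j]\mid j\in J'\}.$$

If $J$ meets $J'$, the union contains a renaming of $G\cup\{r\}$, so $t$ is potentially true. Otherwise, map $e_j$ to $e$ for $j\in J$ and to $e'$ for $j\in J'$. This sends the union into $G\cup\{r[e']\}$, so $t$ is not potentially true, by Lemma 1.

In both cases the merged value decides disjointness. The bounds follow from (2) and [12]. □

Since $\mathrm{Com}\le\lceil\log_2\mathrm{Val}\rceil$, we also obtain $\mathrm{Val}\ge N^{\Omega(n)}$ in Class 4.

### 5.3 Pointers

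**Proposition 7.** *The following bounds hold for two consistent sources that both contain a super-tuple of $t$ and in which $t$ is true.*

1. *If $T^+\neq T$, then $\mathrm{Val}\ge N$ and $\mathrm{Com}=\Omega(\log N)$.*
2. *If there is a pointer, then $\mathrm{Val}\ge N^{\Omega(n)}$. Moreover, randomized protocols in which the sources receive no messages need $\Omega(n)$ bits.*

*Proof.* (1) Take $X\to A$ with $X\subseteq T$ and $A\notin T$. In $\{t[a]\}\cup\{t[a']\}$, the tuple $t$ is true exactly when $a=a'$. Thus the $N$ sources $\{t[a]\}$ need different values, and the communication matrix has rank $N$.

(2) Let $(s,u,E)$ be a pointer, and let $u[s.E]$ offer $u.A$. Then $A\ne E$ and $u.E\notin s$.

We may assume that $A\in W$. Otherwise, add to $s$ an $A$-constant other than $u.A$. The result is an extension to which $u[s.E]$ still offers $u.A$. Since $u$ was safe, $A\notin det_W(ag_s(u))$. Adding $A$ to $W$ therefore leaves the closure of $ag_s(u)$ unchanged, and $u$ remains safe.

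Let $u_1,\dots,u_M$ be copies of $u$ with different fresh constants, and let $s_i=s[u_i.E]$. Each $s_i$ is an extension because $E\notin T$. Consider

$$D_J=\{t\}\cup\{u_j\mid j\in J\},\qquad D'_i=\{s_i\}.$$

The table $D_J$ is clean for $s$ by Lemma 3. Hence both sources are consistent and make $t$ true.

- If $i\notin J$, the rows of $D_J$ are safe for $s_i$ and share only constants of $s_i$. Thus $t$ is true in $D_J\cup D'_i$.
- If $i\in J$, then $ag_{s_i}(u_i)=ag_s(u)\cup\{E\}$, so $u_i$ offers a second $A$-constant to $s_i$. By Lemma 2, $t$ is inconsistent in $D_J\cup D'_i$.

Different sets $J$ of size $k$ therefore need different values. The bounds follow from (2) and [14]. □

This completes the proof of Theorem 1.

### 5.4 Randomized Protocols

For two sources, $O(n\log n)$ bits always suffice with randomization. The constants outside $t$ are hashed to a range of size $O(n^2)$, without collision with probability at least $2/3$, and the hashed tables are sent. In Class 4 the randomized cost thus lies between $n$ and $n\log n$, up to constant factors. Both ends are attained.

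**Proposition 8.** *For two sources, some pair in Class 4 has randomized cost $\Theta(n)$. Another has randomized cost $\Theta(n\log n)$, even for consistent sources.*

*Proof.* Let $U=ABC$, $\mathcal F=\{A\to B\}$ and $t=bc$. The table $\{ab,ac\}$ is a truth link, and $t$ is never potentially false. It is potentially true exactly when a row contains it, or some $A$-constant occurs both with $b$ and with $c$. Local tests and two disjointness tests decide this with $O(n)$ bits [15].

For the second pair, take

$$K\to A,\quad K\to B,\quad AB\to C,\quad CP\to Q,\quad KQ\to G,\quad I\to G,$$

and $t=(I{:}(1,0))$. Let $k=\lfloor n/6\rfloor-1$ and $\ell=\lfloor\frac12\log_2k\rfloor$. The parties hold $x_1,\dots,x_k$ and $y_1,\dots,y_k$ in $\{0,1\}^\ell$. Arithmetic on bits is modulo 2.

The second source has the rows $(K{:}i,\,B{:}y_i)$. The first has the following rows, for all $i\le k$, all $x,y\in\{0,1\}^\ell$ and all bits $c,p,q$:

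- $(K{:}i,\,A{:}x_i)$, $\ (A{:}x,\,B{:}y,\,C{:}\langle x,y\rangle)$ and $(C{:}c,\,P{:}p,\,Q{:}c+p)$;
- $(K{:}i,\,P{:}p,\,I{:}(i,p))$ and $(K{:}i,\,Q{:}q,\,I{:}(i+1,q))$;
- $(I{:}(1,0),\,G{:}g)$ and $(I{:}(k+1,1),\,G{:}g')$.

These are at most $6k+6\le n$ rows.

In the union, every row with $K$-value $i$ acquires $x_i$, $y_i$ and $c_i=\langle x_i,y_i\rangle$. If it has $P$-value $p$, it then acquires the $Q$-value $p+c_i$. The last two dependencies now pass $G$-constants exactly between rows with equal $I$-values, and between the $I$-values $(i,p)$ and $(i+1,p+c_i)$. Hence $t$ is inconsistent if and only if $\sum_i c_i=1$. This is an inner product of length $k\ell=\Omega(n\log n)$, so [13] applies.

In the first source alone, no row with a $K$-value acquires a $B$-value. Different $I$-values are then never connected, and no conflict arises. The second source is clearly consistent. □

## 6 Applying the Criterion

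We now look at the schemas used in data warehouses, and at the cost of finding conflict links in general.

### 6.1 Star and Snowflake Schemas

Call an extension $s$ *separable* if $det_W(ag_s(u))$ depends only on the values of $u$ on attributes that have no determinant. Changing any other value of a safe tuple can then make it offer only the new value. Consequently, for a separable $s$, rule (S) holds and there is no pointer. Rule (R) can fail only if $u[a]$ offers $a$.

**Proposition 9.**

1. *Assume that no attribute has two determinants and that no right-hand side occurs in a determinant, as in a star schema. Then there is no conflict link and no pointer, whatever $t$ is.*
2. *Assume that $\mathcal F$ is acyclic and contains $A\to B$ and $B\to C$, as in a snowflake schema. If $B\in T^+$, there is a conflict link.*

Here acyclicity refers to the graph with an edge from each attribute of a determinant to the attribute it determines.

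*Proof.* (1) The set $det_W(Z)$ consists of the attributes whose determinant is included in $Z$, so every extension is separable. If $u[a]$ offers $a$, then $u$ agrees with $s$ on the unique determinant $X$ of $A$. Hence $(u.X)a$ offers $a$ too, and (R) holds.

(2) Take $s$ over $T^+$, and $u=a'c'$ with constants outside $s$. The tuple $u$ is safe, and so is $a'(s.B)$, by acyclicity. But $u[s.B]$ offers $c'$. □

Section 4.4 of [1] anticipates that, in a star schema, a false tuple can be recognized without a new chase. Item 1 and Algorithm 1 confirm this. Item 2 shows that a single further level in a dimension can already put merging in Class 4.

**Example 2.** The running example of [1] has the dependencies $Id\to K$ and $Id\to C$, so item 1 applies. The tuple $(i)$ is in Class 2. The tuple $(i,k,c)$ is potentially true exactly when some row contains $(i,k)$ and some row contains $(i,c)$. It is thus in Class 1, although ⊕ is not exact for it, by Proposition 5. The tuple $(k,c)$ is in Class 4, because $\{(i,k),(i,c)\}$ is a truth link. □

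### 6.2 Complexity Issues

A conflict link has few rows, but there may be exponentially many choices for the schema of $s$. This makes the search hard.

**Proposition 10.** *Given $U$, $\mathcal F$ and $t$, deciding whether there is a conflict link is NP-complete. Distinguishing Class 4 from Class 2 is NP-hard, even when $\mathcal F$ is acyclic and $|T|=2$.*

*Proof.* See Appendix D. □

## 7 Concluding Remarks

We have determined how far the merging inequality of [1] can be strengthened for a fixed tuple and fixed dependencies. A finite logic makes it exact precisely in Class 1. In Class 2, truth values must carry a bounded number of constants. In Class 3, they must carry as many bits as the table, up to a constant factor, but a short dialogue avoids this. In Class 4, no deterministic dialogue saves more than a constant factor.

Three questions remain open. (1) When there is a truth link but no conflict link, our lower bound may use inconsistent sources, and we have not shown that consistent ones always suffice. (2) Our test for truth links is an exhaustive search, and the complexity of that problem is unknown to us. (3) We have not classified the randomized cost within Class 4.

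## Appendix A. Proof of Lemma 1

The argument follows the construction of the mapping $\mu^*$ in [1].

Let $\mu$ be a model of $D$. We show by induction on the steps that $\mu(r)\subseteq\mu(a)$ for every constant $a$ in the set of $r$. Suppose that $a$ is copied from the set of $q$ to that of $r$ through $x$. Then $\emptyset\ne\mu(q)\subseteq\mu(x)\cap\mu(a)$. Hence $\mu(x)\subseteq\mu(a)$, and so $\mu(r)\subseteq\mu(x)\subseteq\mu(a)$.

Conversely, number the rows and put $\mu^*(a)=\{r\mid a\in[r]_D\}$. This is a model, because the final sets are closed under steps. These two facts give item 1.

For item 2, a model of $D$ either has $\mu(u)=\emptyset$ or is a model of $D\cup\{u\}$. In both cases $\mu(u)\subseteq\mu(a)$ for all $a\in[u]_{D\cup\{u\}}$. Conversely, the mapping $\mu^*$ of $D\cup\{u\}$ is a model of $D$ in which the row $u$ belongs to $\mu^*(u)$. Thus $a\in u_D^+$ implies $a\in[u]_{D\cup\{u\}}$.

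For item 3, induction on the steps gives $h([r]_D)\subseteq[h(r)]_{D'}$. □

## Appendix B. Proof of Lemma 4

We show that, throughout the chase of $D\cup\{s\}$, every current set $P$ has two properties:

- (i) every tuple included in $P$ is safe;
- (ii) if $P$ contains two $C$-constants, then all attributes of some determinant of $C$ are represented in $P$.

Both hold initially. Suppose that $P$ acquires $b$ through $Y\to B$ and $y\subseteq P$. The tuple $yb$ is included in another current set, so it is safe. Let $V$ be the set of attributes represented in $P$ before the step. Since $Y\subseteq V$, property (ii) is preserved.

For (i), it suffices to prove that $u[b]$ is safe for every tuple $u\subseteq P$ with schema $V$. If $u.Y=y$, this is rule (R). Every other choice of $u$ is reached from such a tuple by changing one constant at a time within $P$.

Suppose then that $u[b]$ is safe, and let $u'=u[c]$, where $c\in P$ is a $C$-constant other than $u.C$.

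- If $C=B$, then $u'[b]=u[b]$.
- If $C\ne B$, then $C$ has a determinant in $V$ by (ii), and $B$ has the determinant $Y$. The tuples $u$ and $u[c]$ are safe by (i). Rule (S) shows that $u'[b]=u[b][c]$ is safe.

This proves the invariant.

Finally, suppose that the set of $s$ acquires a first new constant $a$, through $X\to A$. Then $(s.X)a$ is included in a current set and offers $a$, contrary to (i). Hence $s_D^+=[s]_{D\cup\{s\}}=s$. □

## Appendix C. Proof of Lemma 5

We first find clean tables $G_1$ and $G_2$, each with at most two rows, such that $G_1\cup G_2\vdash w$ for some tuple $w$ that is not safe.

If (R) fails, take $G_1=\{u\}$, $G_2=\{(u.X)a\}$ and $w=u[a]$. Both tables are clean by Lemma 3.

Otherwise (R) holds and (S) fails. Take $G_1=\{u\}$, $G_2=\{u[b],u[c]\}$ and $w=u[b][c]$. The row $u$ agrees with $u[b]$ on a determinant of $B$, and with $u[c]$ on a determinant of $C$. Its set acquires both $b$ and $c$, so $G_1\cup G_2\vdash w$.

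To see that $G_2$ is clean, chase $G_2\cup\{s\}$. We claim that the current sets are always $s$ and two safe tuples $p\supseteq u[b]$ and $q\supseteq u[c]$ whose added constants belong to $s$. Consider a step using $X\to A$.

- Suppose that it involves $s$ and $p$ (the case of $q$ is the same). By safety, $p$ is null on $A$ or agrees there with $s$. The step can only fill a null of $p$ with $s.A$, and the result is safe by (R).
- Suppose that it involves $p$ and $q$, with $A=B$. Then $(q.X)b\subseteq p$ is safe, so $q[b]$ is safe by (R). This is impossible since $w\subseteq q[b]$. The case $A=C$ is symmetric.
- Suppose that it involves $p$ and $q$, with $A\notin\{B,C\}$. Either both contain $u.A$, or each is null on $A$ or contains $s.A$. Again the step can only fill a null with $s.A$, and (R) applies.

The claim follows, and $G_2$ is clean.

In both cases, $w$ offers some constant $d\notin s$. Let $(G_1',G_2')$ be a copy of $(G_1,G_2)$ under one common renaming, and put $H_i=G_i\cup G_i'$. These tables are clean by Lemma 3. By Lemma 2, the closure of $t$ in $H_1\cup H_2\cup\{s\}$ contains both $d$ and its copy, so it has a conflict. Since $t\subseteq s$, the tuple $t$ is inconsistent. □

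## Appendix D. Proof of Proposition 10

A conflict link is described by $s$, $u$ and at most two further constants, and safety can be tested in polynomial time. The problem is therefore in NP.

For hardness, take a formula in conjunctive normal form with clauses numbered $1,\dots,q$. Use attributes $K,L,E,B$, attributes $P_i$ and $\bar P_i$ for the two literals of each variable, and an attribute $C_j$ for each clause. Let $t=kl$, over $KL$. The dependencies are:

- $K\to P_i$, $\ K\to\bar P_i$ and $KP_i\bar P_i\to E$, for each variable;
- $K\Lambda\to C_j$, for each literal $\Lambda$ of clause $j$;
- $KL\to E$ and $KC_1\cdots C_qE\to B$.

This set is acyclic and $T^+\neq T$. Since $K$ and $L$ have no determinant, $D\vdash t$ holds only if a row contains $t$, so there is no truth link.

Every determinant contains $K$. Hence, for any extension $s$, we have $det_W(ag_s(u))=\emptyset$ whenever $k\notin u$. If $k\in u$, then $cl_W(ag_s(u))$ contains all literal and clause attributes of $W$, because a clause attribute belongs to $W$ only if one of its literals does.

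*Suppose that the formula is satisfiable.* Let $W$ consist of $K$, $L$, $E$, all the $C_j$, and the literals of a satisfying assignment. This is the schema of an extension $s$. Let $u=kl'b$ with $l'\ne l$. Neither $E$ nor $B$ is in $det_W(K)$, so $u$ is safe. The tuple $kl'(s.E)$ is safe as well, but $u[s.E]$ offers $b$. Thus (R) fails for $KL\to E$, and the pair is in Class 4.

*Suppose that the formula is unsatisfiable.* Let $s$ be any extension. There are two cases.

1. The schema $W$ contains both literals of some variable. For every $u$ containing $k$, we have $cl_W(ag_s(u))\supseteq W\setminus L$ and $det_W(ag_s(u))=det_W(W)$.
2. The schema $W$ contains no such pair. By unsatisfiability, some $C_j$ is not in $W$. For every $u$ containing $k$, the set $det_W(ag_s(u))$ consists of all literal attributes, a fixed set of clause attributes, and also $E$ exactly when $l\in u$.

In both cases $s$ is separable. It remains to check that if $u$ is safe and $u[a]$ offers $a$, then $(u.X)a$ offers $a$ too. Here $u$ and $u.X$ both contain $k$, so this is immediate unless we are in case 2 with $A=E$.

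For $KL\to E$, the tuples $u$ and $u.X$ have the same $L$-value, and the claim holds. For $KP_i\bar P_i\to E$, the tuple $u$ is defined on a literal attribute outside $W$. It offers that value, contrary to its safety.

There is thus no link and no pointer, and the pair is in Class 2. □
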